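# Conditional Independence as a Function of the Number of Aggregated Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

A bulk measurement reports the expression levels of genes summed over $n$ independent cells. We ask for which $n$ the sums for two genes can be independent given the sums for other genes. We show that every set of positive integers is the answer for some strictly positive distribution on $\mathbb Z^3$, and that one sequence of moments is compatible with all these answers. We also determine how light the tails of such distributions can be. Under a condition $E e^{\omega(|V|)}<\infty$ on the expression vector $V$, with $\omega$ a regular concave weight, every set occurs if and only if $\int_1^\infty\omega(t)t^{-2}dt$ converges. For exponential tails, or for nonnegative counts, with any number of conditioning genes, the possible answers are exactly the finite sets and the set of all positive integers. Finally, we determine in both regimes which sequences of networks one cell population can display, given a block of further genes, as $n$ varies.

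## 1 Introduction

Constraint-based methods infer a causal graph from conditional independence relations (Spirtes et al 2001). When they are applied to bulk expression data, the variables are sums over many cells. The relations among these sums need not be those that hold in one cell.

Earlier work on this problem is mainly of two kinds. The first gives conditions under which a relation is preserved. Danks and Glymour (2001) treat binary variables. Chu et al (2003) and Luo et al (2026) give conditions based on linearity. Fan et al (2024) give an integral criterion at a fixed number of summands, and show that partial linearity suffices.

The second kind lets the number of cells grow. Chu (2004), doubting that a theory for arbitrary $n$ is feasible, shows that the limiting conditional dependence is determined by the covariance matrix. A relation with nonzero partial correlation therefore fails for all large $n$. If the partial correlation is zero, the limit does not say at which $n$ the relation holds.

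This paper takes the set of those $n$ as its object. Can a relation hold for 2 and 5 cells and no other number? Can it fail in one cell and hold in every larger aggregate? Can it hold exactly when $n$ is prime? Markov properties that hold at a special convolution power are known for loop soups (Werner 2016), but we know of no earlier study of which sets can occur. We show that all three patterns occur, and that only the first is possible for counts.

Several of our tools are classical. Characteristic functions with gaps in their support are a traditional source of examples about convolution (Feller 1971, Chapter XV). Lemma 1 is an application of Lagrange inversion. The integral in our threshold is the one that governs quasi-analytic functions (Ingham 1934).

Section 2 gives the definitions. Section 3 realizes an arbitrary set, and section 4 shows that the tail condition used there is sharp. Section 5 passes from one relation to a network. All proofs are in the appendix.

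## 2 The spectrum of an independence relation

Let $V=(X,Y,\mathbf Z)$ be the expression levels in one cell, with $X,Y\in\mathbb Z$ and $\mathbf Z\in\mathbb Z^k$. Any lattice distribution in the sense of Chu (2004) takes this form after each coordinate is shifted and rescaled. We speak of a *count distribution* if all coordinates are nonnegative. Signed levels arise, for example, as differences between two conditions.

Write $p$ for the mass function of $V$, $\phi$ for its characteristic function, and $p_n=p^{*n}$ for the mass function of the sum over $n$ independent cells. Let $\mathbb N=\{1,2,\dots\}$.

**Definition 1.** *The spectrum of $V$ is the set of $n\in\mathbb N$ for which $\sum_{i\le n}X_i$ and $\sum_{i\le n}Y_i$ are independent given $\sum_{i\le n}\mathbf Z_i$.*

Equivalently, $n$ is in the spectrum when all the minors

$$d_n(x,x',y,y',z)=p_n(x,y,z)\,p_n(x',y',z)-p_n(x,y',z)\,p_n(x',y,z)\tag{1}$$

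vanish.

Without $\mathbf Z$ there are few possibilities. The condition is then $\phi(s,t)^n=(\phi(s,0)\phi(0,t))^n$ for all $s,t$, so the spectrum is empty or consists of the multiples of one integer.

With $\mathbf Z$ present, the possibilities depend on the tails. Let $|\cdot|$ be the maximum norm.

**Definition 2.** *A weight is a continuous concave function $\omega$ on $[0,\infty)$, continuously differentiable on $(0,\infty)$, such that $\omega(0)=0$ and $t\omega'(t)$ increases to infinity. We say that $V$ has $\omega$-tails if $Ee^{\omega(|V|)}<\infty$, and exponential tails if this holds with $\omega(t)=ct$ for some $c>0$.*

Put

$$I(\omega)=\int_1^\infty\frac{\omega(t)}{t^2}\,dt .$$

This is finite for $\omega(t)=t^\alpha$ with $0<\alpha<1$. For a weight that grows like $t/(\log t)^\beta$, it is finite exactly when $\beta>1$.

## 3 Conditional independence for an arbitrary set of cell numbers

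The construction needs two lemmas. The first stores a set of integers in the convolution powers of a signed sequence.

**Lemma 1.** *Let $h(z)=2^{-|z|}/3$. For every $N\subseteq\mathbb N$ there is $a:\mathbb Z\to\mathbb R$ with $|a|\le h/3$ such that $a^{*n}(0)=0$ if and only if $n\in N$.*

The second lets us put this sequence inside a probability distribution without creating cross terms under convolution.

**Lemma 2.** *If $I(\omega)<\infty$, there is a strictly positive mass function $g$ on $\mathbb Z$ with $\omega$-tails whose characteristic function vanishes outside $[-1,1]$ modulo $2\pi$.*

**Theorem 1.** *Suppose $I(\omega)<\infty$. Every $N\subseteq\mathbb N$ is the spectrum of a strictly positive distribution on $\mathbb Z^3$ with $\omega$-tails. Its mixed moments of all orders can be taken equal to those of one product distribution that does not depend on $N$.*

The distribution is

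$$p(x,y,z)=g(x)g(y)\Big[h(z)+(-1)^xa(z)+\tfrac19(-1)^y\,1_{\{z=0\}}\Big].\tag{2}$$

It is a regular lattice distribution with nonsingular covariance, so it belongs to the class studied by Chu (2004). Within that class, suppose we know every moment and the status of the relation at every cell number but one. We still cannot deduce its status at the remaining one.

## 4 Conditional independence under light tails

When $I(\omega)$ diverges, different cell numbers constrain each other. We express the Fourier transform of (1) through moments of a function on the half line, and use the following lemma.

Call $U:(0,\infty)\to\mathbb R$ *tame* if it is bounded and measurable, vanishes for large arguments, and every $r_0>0$ is the right endpoint of an open interval on which $U$ is always positive, always negative, or always zero.

**Lemma 3.** *If $U$ is tame and $\int_0^\infty U(r)r^n\,dr=0$ for infinitely many $n\in\mathbb N$, then $U=0$ almost everywhere.*

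**Theorem 2.** *Suppose $I(\omega)=\infty$, $V$ has $\omega$-tails, and the spectrum of $V$ is not $\mathbb N$.*

1. *If $k=1$, the spectrum is finite.*
2. *If $V$ has exponential tails, the spectrum is finite for every $k$.*
3. *In all cases the spectrum has lower density zero.*

Part 3 excludes, for instance, the even numbers. Adding independent coordinates to $\mathbf Z$ does not change the spectrum, so Theorems 1 and 2 give the same threshold in every dimension.

**Corollary 1.** *Fix $k\ge1$. Every subset of $\mathbb N$ is the spectrum of a distribution on $\mathbb Z^{2+k}$ with $\omega$-tails if and only if $I(\omega)<\infty$.*

Thus everything is possible under the weight $t/(\log t)^{1.01}$. Under the weight $t/\log t$, a relation among three genes that holds infinitely often holds always.

For counts no tail condition is needed, and we can list the spectra exactly.

**Theorem 3.** *For $N\subseteq\mathbb N$ the following are equivalent.*

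1. *$N$ is finite or $N=\mathbb N$.*
2. *$N$ is the spectrum of a count distribution, for some $k$.*
3. *$N$ is the spectrum of a distribution with exponential tails, for some $k$.*

## 5 Networks from aggregates of different sizes

Consider $d\ge2$ genes $X^1,\dots,X^d$, and a finite block $\mathbf Z$ of further genes on which we always condition. Let $G_1,G_2,\dots$ be undirected graphs on $\{1,\dots,d\}$.

**Definition 3.** *A distribution of $(X^1,\dots,X^d,\mathbf Z)$ realizes $(G_n)$ if the following holds for every $n$ and all disjoint vertex sets $A,B,C$. The $n$-cell sums of $X^A$ and $X^B$ are independent given those of $X^C$ and $\mathbf Z$ exactly when $C$ separates $A$ from $B$ in $G_n$.*

This requires both the Markov condition and faithfulness at every $n$.

**Theorem 4.**

1. *If $I(\omega)<\infty$, every sequence $(G_n)$ is realized by a strictly positive lattice distribution with $\omega$-tails.*
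2. *A sequence $(G_n)$ is realized by a count distribution if and only if $G_n=\bigcup_mG_m$ for all large $n$.*

A tree directed away from a root has the same independence relations as the undirected tree. So with signed levels, one population can faithfully display a freely chosen tree-shaped causal graph at each cell number, given $\mathbf Z$. With counts, it can do so at any finitely many cell numbers. After that the network settles, and it then contains every edge that appeared earlier, including every edge of the single cell.

These results concern exact independence. The dependences in (2) are exponentially small in $n$, so they would be hard to detect in large aggregates. We have not treated distributions with densities. We also leave open whether "lower density zero" in Theorem 2 can always be improved to "finite"; Corollary 1 does not depend on this.

## 6 Appendix: Proofs

A weight is increasing and subadditive, $\omega(t)/t$ is nonincreasing, and $\omega(t)/\log t\to\infty$. If $I(\omega)<\infty$, then also $\omega(t)/t\to0$.

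### Proof of Lemma 1

The function $W(t)=t\exp\big(\sum_{m\notin N}t^m/m\big)$ is holomorphic on the unit disc, with $W(0)=0$ and $W'(0)=1$. Let $\tau$ be its local inverse, which has real coefficients. Substituting $w=W(t)$, the constant term of $\tau(w)^{-n}$ is

$$\operatorname{Res}_{w=0}\frac{\tau(w)^{-n}}{w}=\operatorname{Res}_{t=0}\;t^{-n}\Big(\frac1t+\sum_{m\notin N}t^{m-1}\Big)=1_{\{n\notin N\}}.$$

Choose $\delta>0$ so that $1/\tau(\delta w)$ is holomorphic on $0<|w|<3$. Define $a$ by $\sum_za(z)w^z=\eta/\tau(\delta w)$. The coefficients vanish for $z<-1$ and are $O(2^{-z})$, so $|a|\le h/3$ for small $\eta>0$. Finally, $a^{*n}(0)=\eta^n1_{\{n\notin N\}}$. □

### Proof of Lemma 2

Ingham (1934) proved that if $\omega(t)/t$ decreases to zero and $I(\omega)<\infty$, there is a nonzero continuous $\psi$ supported in $[-\frac12,\frac12]$ with $\hat\psi(x)=O(e^{-\omega(|x|)})$.

The entire function $\hat\psi$ has countably many zeros. Hence for some $\theta\in(0,1)$ it has none on $\theta+\mathbb Z$. Take $g(x)$ proportional to $|\hat\psi(x+\theta)|^2$. Then $g(x)e^{\omega(|x|)}=O(e^{-\omega(|x|)})$, which is summable. The numbers $g(x)$ are the Fourier coefficients of a continuous function supported in $[-1,1]$, which gives the last assertion. □

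### Proof of Theorem 1

Let $g^-(x)=(-1)^xg(x)$. Its Fourier transform is that of $g$ shifted by $\pi$. Therefore $g*g^-=0$, and $\sum_xx^jg^-(x)=0$ for all $j\ge0$.

The bracket in (2) lies between $h(z)/3$ and $5h(z)/3$. It follows that $p$ is a strictly positive mass function with $\omega$-tails and with the moments of $g\otimes g\otimes h$.

Any two different terms of (2) have convolution zero, so

$$p_n(x,y,z)=g^{*n}(x)g^{*n}(y)\Big[h^{*n}(z)+(-1)^xa^{*n}(z)+9^{-n}(-1)^y1_{\{z=0\}}\Big].\tag{3}$$

For $z\ne0$ this is a function of $x$ times a function of $y$. For $z=0$ the bracket is a $2\times2$ matrix indexed by the parities of $x$ and $y$, with determinant $-4\cdot9^{-n}a^{*n}(0)$. By Lemma 1 this vanishes exactly when $n\in N$. □

### Proof of Lemma 3

Otherwise let $r_0>0$ be the largest point of the essential support of $U$. After a change of sign, $U>0$ on some interval $(r_0-2\delta,r_0)$. The integral is then at least $c(r_0-\delta)^n-C(r_0-2\delta)^n$ with $c>0$. This is positive for all large $n$. □

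### Proof of Theorem 2

Let $N$ be the spectrum and let $B=Ee^{\omega(|V|)}$.

*A quasi-analytic class.* Choose $t_j$ with $t_j\omega'(t_j)=j$, and put $M_j=t_1\cdots t_j$. The function $t^je^{-\omega(t)}$ is largest at $t_j$. Its maximum is therefore at most $t_j$ times that of $t^{j-1}e^{-\omega(t)}$. Hence $E|V|^j\le BM_j$.

Since $t_j/j=1/\omega'(t_j)$ is nondecreasing, $M_j/j!$ is log-convex. Also

$$\sum_j\frac{M_{j-1}}{M_j}=\int_0^\infty\frac{\lfloor t\omega'(t)\rfloor}{t^2}\,dt=\infty,$$

because $\int_1^\infty\omega'(t)\,dt/t=I(\omega)-\omega(1)$.

Let $\mathcal C$ consist of the smooth functions that locally satisfy $|\partial^\gamma f|\le C^{|\gamma|+1}M_{|\gamma|+c}$ for all $\gamma$, with some constant $C$ and integer $c\ge0$. We use two standard consequences of the conditions just checked (see Rolin et al 2003, Bierstone and Milman 2004).

- The class $\mathcal C$ contains the analytic functions. It is closed under sums, products, composition, local inversion, and division by a coordinate when the quotient is smooth.
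- A function in $\mathcal C$ on a connected domain is zero if all its derivatives vanish at one point. This is the Denjoy–Carleman theorem.

In one variable, $\mathcal C$ is also clearly closed under taking primitives.

*The transform of the minors.* Let $du$ be normalized Lebesgue measure on the torus $\mathbb T^k$. The Fourier transform of (1) at $\xi=(s,s',t,t',w)$ is

$$F_n(\xi)=\int\Big\{[\phi(s,t,u)\phi(s',t',w-u)]^n-[\phi(s,t',u)\phi(s',t,w-u)]^n\Big\}\,du.\tag{4}$$

From (1), $|\partial^\gamma F_n|\le4E|V_1+\dots+V_n|^{|\gamma|}\le4Bn^{|\gamma|}M_{|\gamma|}$. Thus $F_n\in\mathcal C$, and

$$n\in N\iff F_n\equiv0\iff\partial^\gamma F_n(0)=0\text{ for all }\gamma.\tag{5}$$

**Part 1.** Let $k=1$ and suppose $N$ is infinite. We have $F_n(0)=0$, so fix $\gamma$ with $|\gamma|=m\ge1$.

At $\xi=0$ both brackets in (4) equal $\rho(u)=|\phi(0,0,u)|^2$. Write $(\lambda)_j=\lambda(\lambda-1)\cdots(\lambda-j+1)$. The chain rule gives

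$$\partial^\gamma F_n(0)=\sum_{j=1}^{\min(m,n)}(n)_j\int\rho^{\,n-j}R_j\,du,\tag{6}$$

where the $R_j\in\mathcal C$ are polynomials in derivatives of $\phi$ and do not depend on $n$. Treating real and imaginary parts separately, we may assume that the $R_j$ are real.

For $\operatorname{Re}\lambda>m$ define

$$J(\lambda)=\sum_{j=1}^m(\lambda)_j\int\rho^{\,\lambda-j}R_j\,du .$$

The beta integral and Fubini's theorem give

$$J(\lambda)=(\lambda)_{m+1}\int_0^\infty U(r)\,r^{\lambda-m-1}dr,\qquad U(r)=\sum_{j=1}^m\int_{\{\rho>r\}}\frac{(\rho-r)^{m-j}}{(m-j)!}R_j\,du .$$

We claim that $U$ is tame. This is clear if $\rho$ is constant. Otherwise fix $r_0>0$. The zeros of $r_0-\rho$ have finite order, so there are finitely many of them.

Near a zero $u_0$ of order $l$, write $r_0-\rho=(u-u_0)^lq(u)$ with $q(u_0)\neq0$. Then $v=(u-u_0)|q|^{1/l}$ is a local coordinate, both $v$ and its inverse lie in $\mathcal C$, and $r_0-\rho=\pm v^l$.

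Let $D$ be a common multiple of the orders. For small $\sigma>0$, the set $\{\rho>r_0-\sigma^D\}$ consists of the fixed set $\{\rho\ge r_0\}$ and finitely many intervals. Each interval runs from a zero $u_0$ to a point $v^{-1}(\pm\sigma^{D/l})$. The integrand defining $U$ is a polynomial in $r$ with coefficients in $\mathcal C$. Hence, for small $\sigma>0$, $U(r_0-\sigma^D)$ agrees with a function of class $\mathcal C$ defined near $\sigma=0$. That function is identically zero or has finite order at $0$. This proves the claim.

By (5) and (6), $J(n)=0$ for all $n\in N$ with $n>m$. Lemma 3 gives $U=0$ almost everywhere, so $J\equiv0$.

It remains to reach the values $n\le m$. The nonnegative function $\rho$ has finitely many zeros, and near each it equals $v^{2l}$ in a smooth local coordinate. For smooth compactly supported $\chi$, the integral $\int|v|^\nu\chi(v)\,dv$ continues meromorphically in $\nu$, with poles only at negative odd integers (Gelfand and Shilov 1964, Chapter I, §3). By a partition of unity, $\mu\mapsto\int\rho^\mu R_j\,du$ continues meromorphically. It has no pole at any integer $\mu$, because $\nu=2l\mu$ is then even.

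Now evaluate the continuation of $J$ at any $n\in\mathbb N$. The terms with $j>n$ vanish since $(n)_j=0$, and the others are those of (6). So $\partial^\gamma F_n(0)=J(n)=0$. As $\gamma$ was arbitrary, (5) gives $N=\mathbb N$.

**Part 2.** With exponential tails, $\phi$ and each $F_n$ extend holomorphically to arguments with small imaginary part, and the allowed size does not depend on $n$. Consider the real subspace

$$\mathcal E=\{(s,-\bar s,t,-\bar t,2i\theta):s,t\in\mathbb C,\ \theta\in\mathbb R^k\}.$$

We have $\mathcal E\oplus i\mathcal E=\mathbb C^{4+k}$. So a holomorphic function that vanishes on $\mathcal E$ near $0$ vanishes identically near $0$.

For small $\xi\in\mathcal E$, Parseval's identity in $z$ gives

$$F_n(\xi)=\int(\rho_1^n-\rho_2^n)\,du,\qquad\rho_1=|\phi(s,t,u+i\theta)|^2,\quad\rho_2=|\phi(s,-\bar t,u+i\theta)|^2 .\tag{7}$$

Thus $F_n(\xi)=n\int_0^\infty U(r)r^{n-1}dr$, where $U(r)=\operatorname{vol}\{\rho_1>r\}-\operatorname{vol}\{\rho_2>r\}$.

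The functions $\rho_1,\rho_2$ are real analytic on the torus. The volume of a globally subanalytic family of bounded sets is a polynomial in globally subanalytic functions of the parameter and their logarithms (Comte et al 2000). So $U$ is definable in the structure $\mathbb R_{\mathrm{an},\exp}$. In this structure every definable subset of the line is a finite union of points and intervals (van den Dries and Miller 1994). Hence $U$ is tame.

If $N$ is infinite, Lemma 3 gives $F_n(\xi)=0$ for all $n$ and all small $\xi\in\mathcal E$. By (5), $N=\mathbb N$.

**Part 3.** Suppose $N$ has positive lower density, and fix $n_0\in\mathbb N$. We show that $n_0\in N$.

Since $I(\omega)=\infty$, there are arbitrarily large $T$ with $\omega(T)\ge2T/\log^2T$. We use only such $T$, and put $\epsilon=1/\log^2T$. By concavity, $2\epsilon t\le\omega(t)$ on $[0,T]$.

Define $d_n^T$ and $F_n^T$ from the truncated measure $p\,1_{\{|v|\le T\}}$, without renormalizing. Then

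$$\sum_v|d_n^T(v)|e^{2\epsilon|v|}\le2B^{2n}\quad\text{for all }n.\tag{8}$$

For $n\in N$ we have $d_n=0$, so $\sum|d_n^T|\le4nP(|V|>T)\le4nBe^{-\omega(T)}$.

Let $\mathcal E_\epsilon=\{\xi\in\mathcal E:\|\xi\|_1\le\epsilon\}$. The Cauchy–Schwarz inequality gives

$$|F_n^T|\le(8nB)^{1/2}B^ne^{-\omega(T)/2}\quad\text{on }\mathcal E_\epsilon,\text{ for }n\in N.\tag{9}$$

Formula (7) holds for $F_n^T$ on $\mathcal E_\epsilon$, with $0\le\rho_1,\rho_2\le B^2$.

Let $N_T=N\cap(n_0,\sqrt T]$. By the quantitative Müntz theorem of von Golitschek (1983), there are coefficients $c_n$ with

$$\sup_{0\le x\le1}\Big|x^{n_0}-\sum_{n\in N_T}c_nx^n\Big|\le\prod_{n\in N_T}\Big(1-\frac{n_0}n\Big).$$

Positive lower density makes the right side $O(T^{-\delta})$ for some $\delta>0$.

The polynomial $\sum c_nx^n$ has degree at most $\sqrt T$ and is bounded by $2$ on $[0,1]$. Bernstein's growth inequality bounds it by $2\cdot6^{\sqrt T}$ on the unit circle, so $|c_n|\le2\cdot6^{\sqrt T}$. Substitute $x=\rho_1/B^2$ and $x=\rho_2/B^2$, subtract, and integrate. Since $\omega(T)/\sqrt T\to\infty$, (9) yields

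$$F_{n_0}^T=O(T^{-\delta})\quad\text{on }\mathcal E_\epsilon .$$

Fix $m$. By (8), Cauchy–Schwarz and the finiteness of all moments, the derivatives of $F^T_{n_0}$ of order $m+1$ are bounded on $\mathcal E_\epsilon$, uniformly in $T$. Its Taylor polynomial of degree $m$ at $0$ is therefore $O(T^{-\delta}+\epsilon^{m+1})$ on $\mathcal E_\epsilon$. Since $\mathcal E\oplus i\mathcal E=\mathbb C^{4+k}$, the coefficients of this polynomial are $O(\epsilon^{-m}T^{-\delta}+\epsilon)$, which tends to zero.

By dominated convergence, these coefficients also tend to the Taylor coefficients of $F_{n_0}$. As $m$ was arbitrary, (5) gives $n_0\in N$. □

### Proof of Theorem 3

*2 implies 3.* Multiply the count distribution by $2^{-\|v\|_1}$ and normalize. The result has exponential tails. Every minor (1) is multiplied by a positive number, so the spectrum is unchanged.

*3 implies 1.* This is part 2 of Theorem 2.

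*1 implies 2.* We construct a distribution with spectrum $N$ that is positive on the whole nonnegative orthant and has the following property.

(∗) For each $n\notin N$ there is a $z$ for which the matrix $(p_n(x,y,z))_{x,y\in\{0,1\}}$ is nonsingular.

For $N=\mathbb N$, take independent Poisson variables. For $N=\emptyset$, take $X=A+C$ and $Y=B+C$, with $A,B,C,Z$ independent Poisson variables. Property (∗) is immediate in this case.

Next let $N=\{m\}$. With $\eta=2^{-m-3}$, define the power series

$$Q=(1-\zeta)^{-m}+\eta\alpha\zeta+\eta\beta\zeta^2,$$

$$P=\frac{Q^{1/m}}{(1-\alpha)(1-\beta)}=\frac{\big[1+\eta(\alpha\zeta+\beta\zeta^2)(1-\zeta)^m\big]^{1/m}}{(1-\alpha)(1-\beta)(1-\zeta)}.$$

The polynomial added to $1$ in the bracket has coefficients whose absolute values sum to at most $1/4$. So the numerator is $1$ plus a series for which this sum is at most $1/3$. Every coefficient of $P$ is a partial sum of coefficients of the numerator, and hence lies in $[2/3,4/3]$.

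Let $p(x,y,z)$ be proportional to $2^{-x-y-z}$ times the coefficient of $\alpha^x\beta^y\zeta^z$ in $P$. Up to the same kind of scaling, $p_n$ is given by the coefficients of $Q^\theta(1-\alpha)^{-n}(1-\beta)^{-n}$, where $\theta=n/m$.

No coefficient of a power of $\zeta$ in $Q$ involves both $\alpha$ and $\beta$. So $m$ is in the spectrum. For general $n$, the coefficient of $\zeta^2$ in $Q^\theta$ is

$$\theta\Big(\tbinom{m+1}2+\eta\beta\Big)+\tbinom\theta2(m+\eta\alpha)^2 .$$

Its coefficients of $1,\beta,\alpha,\alpha\beta$ form a matrix with determinant $-m\eta^2\theta^2(\theta-1)$. Multiplication by $(1-\alpha)^{-n}(1-\beta)^{-n}$ acts on this matrix by unitriangular matrices. Thus (∗) holds with $z=2$ for every $n\ne m$.

Finally let $N=\{m_1,\dots,m_r\}$. Take independent triples $(A_i,B_i,C_i)$ with the distributions just constructed for $\{m_i\}$. Connect them in series:

$$X=A_1,\qquad Y=B_r,\qquad\mathbf Z=(C_1,\dots,C_r,\;B_1+A_2,\dots,B_{r-1}+A_r).$$

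Writing $z=(c,l)$, we have

$$p_n(x,y,z)=\sum\prod_{i=1}^rp_{i,n}(a_i,b_i,c_i),$$

where the sum is subject to $a_1=x$, $b_r=y$ and $b_i+a_{i+1}=l_i$.

If $n=m_i$, the $i$th factor is a function of $a_i$ times a function of $b_i$. The whole sum is then a function of $x$ times a function of $y$.

If $n\notin N$, take every $c_i=2$ and every $l_i=1$. The matrix in (∗) is $K_1SK_2\cdots SK_r$. Here $K_i$ is the nonsingular matrix found for the $i$th triple, and $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The product is nonsingular. □

### Proof of Theorem 4

For a pair $e=\{u,v\}$, let $N_e=\{n:e\notin G_n\}$. The condition in part 2 says that every $N_e$ is finite or equal to $\mathbb N$. In any realization, $N_e$ is the spectrum of $X^u$ and $X^v$ given all the other variables. So Theorem 3 shows that the condition is necessary.

For the constructions, take for each pair $e=\{u,v\}$ a triple $(A_{e,u},A_{e,v},\mathbf C_e)$ with spectrum $N_e$. In part 1 use (2), and let each $X^v$ have mass function $h$. In part 2 use the triples with property (∗), and let each $X^v$ be Poisson. Take all the triples and all the $X^v$ independent.

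Let $\mathbf Z$ list the variables $\mathbf C_e$ and $W_{e,v}=X^v+A_{e,v}$ for $v\in e$. The $n$-cell mass function is

$$\prod_vq_n(x_v)\prod_{e=\{u,v\}}p_{e,n}(w_{e,u}-x_u,\;w_{e,v}-x_v,\;c_e),\tag{10}$$

where $q_n$ is the $n$-cell mass function of $X^v$. In part 1 the distribution is strictly positive. It has $\omega$-tails by independence and the subadditivity of $\omega$.

Fix $n$. If $e\notin G_n$, its factor in (10) splits into a function of $x_u$ and a function of $x_v$. So, given the sum of $\mathbf Z$, the distribution factorizes according to $G_n$. Separation therefore implies conditional independence.

Conversely, suppose $C$ does not separate $A$ from $B$. Take a shortest path from $A$ to $B$ that avoids $C$. It has no chords. We choose a value of the sum of $\mathbf Z$ that isolates this path.

In part 1, take all $w_{e,v}=0$, with $c_e=0$ on the edges of the path and $c_e=1$ on the other pairs. By (3), the factors of the other pairs split, so the genes off the path are independent of those on it. Each factor on the path is a product of one-variable functions and a nonsingular $2\times2$ matrix in the two parities.

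In part 2, take $w_{e,v}=1$ for $v$ on the path and $w_{e,v}=0$ otherwise. On the edges of the path, choose $c_e$ by (∗), and elsewhere take $c_e=0$. The genes off the path are then zero, and those on it lie in $\{0,1\}$. Each edge of the path contributes a nonsingular $2\times2$ matrix. All remaining factors are products of positive one-variable functions.

In both cases the chosen value has positive probability, and further conditioning on the sum of $X^C$ does not change the distribution along the path. The joint mass matrix of the parities of the two endpoints is a product of nonsingular $2\times2$ matrices and positive diagonal matrices. It is nonsingular, so the endpoints are conditionally dependent. □

## Reference

- Bierstone, E. & Milman, P. (2004), "Resolution of singularities in Denjoy–Carleman classes", *Selecta Mathematica* **10**: 1–28.
- Chu, T. (2004), "Limitations of Statistical Learning from Gene Expression Data", Institute for Human and Machine Cognition.
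- Chu, T., Glymour, C., Scheines, R., & Spirtes, P. (2003), "A statistical problem for inference to regulatory structure from associations of gene expression measurements with microarrays", *Bioinformatics* **19**: 1147–1152.
- Comte, G., Lion, J.-M., & Rolin, J.-P. (2000), "Nature log-analytique du volume des sous-analytiques", *Illinois Journal of Mathematics* **44**: 884–888.
- Danks, D. & Glymour, C. (2001), "Linearity properties of Bayes nets with binary variables", *Proceedings of the Conference on Uncertainty in Artificial Intelligence*.
- Fan, S., Gong, M., & Zhang, K. (2024), "On the recoverability of causal relations from temporally aggregated i.i.d. data", *International Conference on Machine Learning*, arXiv:2406.02191.
- Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II (2nd ed.), Wiley.
- Gelfand, I. & Shilov, G. (1964), *Generalized Functions*, Vol. 1, Academic Press.
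- Ingham, A. (1934), "A note on Fourier transforms", *Journal of the London Mathematical Society* **9**: 29–32.
- Luo, G., Sun, B., & Zhang, K. (2026), "On the recoverability of causal relations from bulk gene expression data", arXiv:2606.00568.
- Rolin, J.-P., Speissegger, P., & Wilkie, A. (2003), "Quasianalytic Denjoy–Carleman classes and o-minimality", *Journal of the American Mathematical Society* **16**: 751–777.
- Spirtes, P., Glymour, C., & Scheines, R. (2001), *Causation, Prediction and Search*, MIT Press.
- van den Dries, L. & Miller, C. (1994), "On the real exponential field with restricted analytic functions", *Israel Journal of Mathematics* **85**: 19–56.
- von Golitschek, M. (1983), "A short proof of Müntz's theorem", *Journal of Approximation Theory* **39**: 394–395.
- Werner, W. (2016), "On the spatial Markov property of soups of unoriented and oriented loops", *Séminaire de Probabilités XLVIII*, Springer.
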